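\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\TV}{\mathrm{TV}}

\title{\sc Efficiency in Large Spatial Network Models:\\ Local Asymptotic Normality at Almost Every Parameter}
\author{Claude}
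\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a likelihood theory for strategic network formation when the data come from one large, sparse network. The model is a smooth parametric version of that of Leung and Moon (2019), with uniform positions, subcritical interactions and a known, decentralized selection mechanism. The econometrician sees the network on a window inside the populated region and knows the grid cell of each node there. Exact positions and any other attributes may be latent. We prove that this experiment is locally asymptotically normal at Lebesgue-almost every parameter, and we show that exceptional parameters can exist. At a non-exceptional parameter that is identified and has nonsingular information, maximum likelihood is asymptotically normal and efficient, the Wilks and Bernstein--von Mises theorems hold, and estimators that match local network moments come arbitrarily close to the efficiency bound. No mixing is required of the latent variables given the data. The results follow from a general theorem for rapidly mixing stationary random fields whose scores are of the usual order.
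\end{abstract}

\section{Introduction}

Empirical work on network formation often rests on one network. Links in that network are dependent because agents respond to each other's links and because they sort on attributes that the researcher does not see. Leung and Moon (2019), henceforth LM, show that averages of local network statistics are nevertheless asymptotically normal, provided that agents are homophilous, interactions are subcritical and equilibrium selection is decentralized. The single-network procedures they discuss converge more slowly than $\sqrt n$, and they close by asking for efficient ones.

A variance estimator would restore the $\sqrt n$ rate for a given moment. It would not say how precisely the structural parameters can be estimated, or how much is lost by reducing the network to local moments. These are questions about the likelihood, which integrates over all latent attributes and over all shocks that lead to the observed equilibrium. The likelihood does not factor, and degrees are bounded on average, so the latent attributes cannot be estimated away. Goldsmith-Pinkham and Imbens (2013) met this difficulty in a dynamic model with latent types. Dano, Graham and Sbai Sassi (2026) still list the lack of a large-sample theory among the obstacles to using integrated likelihoods on a single network.

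We supply such a theory for a smooth parametric version of LM's model with uniform positions and a known selection mechanism. The data are the links in a window that holds a fixed fraction of the population, and this fraction may be arbitrarily close to one. Locations need only be known up to a grid cell. Our main result is that the experiment is locally asymptotically normal (LAN) outside a Lebesgue-null set of parameters. The limiting Fisher information equals the supremum of the information in local moments. Off the null set, and under an identification and rank condition, maximum likelihood attains the bound, and likelihood ratio and Bayesian confidence sets are valid without any estimate of a long-run variance. We verify all conditions for LM's leading specification and for its extension with latent types.

The main technical contribution is an abstract LAN theorem. The standard approach to a partially observed process shows that the latent variables are weakly dependent \emph{conditional on the data}. In two or more dimensions this can be false. Each link says something about whether two neighbors have the same type, and these comparisons can propagate across the whole region. We use only \emph{unconditional} weak dependence, which is what LM's stabilization argument delivers. The key observation is that the score of a small window is itself a local moment of a large one. This forces Fisher information per unit of volume to converge, and it forces the score to be close to a sum of local terms.

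The restriction to almost every parameter cannot be removed: we give a model that satisfies our conditions and is not LAN at one point. We do not treat non-uniform position densities, unrestricted selection, data with no location information, or the boundary layer of the population.

Laws of large numbers and central limit theorems for moments of pairwise stable networks are due to Leung (2019), LM and Menzel (2021). Sheng (2020) and Gao and Li (2026) construct confidence sets that are robust to equilibrium selection, the latter from one network. They assume less than we do and do not study efficiency bounds. Graham and Pelican (2023) show how to simulate the likelihood of a large supermodular game. Bickel et al.\ (2013) prove LAN for stochastic block models when degrees grow fast enough for the types to be recovered. We know of no earlier LAN theorem for a single sparse network with both strategic interactions under complete information and latent attributes. Section \ref{srel} discusses the statistical antecedents of the method.

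Section \ref{smodel} sets out the model and the data. Section \ref{sinfo} states the abstract theorem, and Section \ref{slan} applies it to network formation. Section \ref{sinf} treats estimation and testing, and Section \ref{sconc} concludes. The appendices contain the longer proofs.

Throughout, $\theta$ ranges over an open set $\Theta\subseteq\R^p$. The positive constants $C,c$ may change from line to line and may depend on a moment order $k$. In assumptions and conclusions alike, they are uniform over $\theta$ in any compact subset of $\Theta$. We write $\|\cdot\|_k$ for the $L^k$ norm, $\|\cdot\|_\TV$ for the total variation norm and $\preceq$ for the positive semidefinite order.

\section{Model}\label{smodel}

There are $n$ nodes. Their \emph{positions} $X_i$ are i.i.d.\ uniform on a cube $\Lambda_n\subset\R^d$ of volume $n/\kappa$, where $\kappa>0$ is known. These are LM's scaled positions. Their \emph{attributes} $Z_i$ are i.i.d., independent of positions, and have density $f_\theta$ with respect to a $\sigma$-finite measure on a standard Borel space. We call $(X_i,Z_i)$ the \emph{type} of $i$. Pairs receive i.i.d.\ shocks $\zeta_{ij}$, independent of types. The undirected network $A$ is pairwise stable:
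\begin{equation}\label{model}
A_{ij}=\ind\big\{V_\theta(\|X_i-X_j\|,S_{ij},Z_i,Z_j,\zeta_{ij})>0\big\}.
\end{equation}
Here $S_{ij}$ is a known statistic of the surrounding network with values in a finite set $\mathcal S$, and the surplus does not depend on the order in which the pair is listed. Truncated degrees and truncated counts of common neighbors are allowed, and their effects may have either sign.

\begin{example}\label{ex}
Let $d=2$, let $\zeta_{ij}$ be standard normal, and let $Z_i=\pm1$ with equal probability. With the Euclidean norm, take the surplus to be
\[
\theta_1+\theta_2\max_k A_{ik}A_{jk}-\theta_3\|X_i-X_j\|^2+\theta_4\ind\{Z_i=Z_j\}+\zeta_{ij},
\qquad \theta_2,\theta_3,\theta_4>0 .
\]
The least equilibrium is selected. Positions are observed and the $Z_i$ are not. Fixing $\theta_4=0$ gives the specification in LM's simulation study.
\end{example}

\subsection{Homophily and Strength of Interactions}

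List each pair in the lexicographic order of its positions. Its \emph{response} $R_{ij}\in\{0,1\}^{\mathcal S}$ is the right side of \eqref{model} viewed as a function of $S_{ij}$. Given types, responses are independent. Let $q_\theta(\rho\mid u,z,z')$ be the probability of response $\rho$ at distance $u$ and attributes $z,z'$. The \emph{configuration} on a set of nodes consists of their types and the responses of pairs within the set.

Following LM, a link is \emph{robust} if $R_{ij}\equiv1$ and \emph{robustly absent} if $R_{ij}\equiv0$. The remaining pairs form the network $D$ of non-robust pairs. Let $M$ be the network of pairs that are not robustly absent.

\begin{assump}[Homophily]\label{ahom}
$P_\theta(M_{ij}=1\mid u,z,z')\le Ce^{-cu}$ for all $u,z,z'$.
\end{assump}

\begin{assump}[Subcriticality]\label{asub}
The operator
\[
(\mathcal K_\theta\varphi)(z)=\kappa\int\!\!\int_{\R^d}P_\theta(D_{ij}=1\mid\|x\|,z,z')\,\varphi(z')f_\theta(z')\,dx\,dz'
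\]
has norm at most $1-c$ on $L^2(f_\theta)$.
\end{assump}

Take the reference measure in LM's subcriticality condition to be the law of $Z_i$. By Minkowski's inequality their quantity $\|h^*\|_{\mathbf m}$ then bounds the Hilbert--Schmidt norm of $\mathcal K_\theta$. Their condition, imposed locally uniformly in $\theta$, therefore implies Assumption \ref{asub}.

\subsection{Equilibrium Selection and Smoothness}

For a component $H$ of $D$, the \emph{strategic neighborhood} $H^+$ consists of $H$ and all nodes with a robust link to $H$.

\begin{assump}[Known Decentralized Selection]\label{asel}
For every finite configuration and every component $H$ of $D$, the selected links within $H$ are a measurable function of $H$ and the configuration on $H^+$. This function does not depend on $\theta$ or $n$, and it commutes with translations and with relabelings of nodes.
\end{assump}

A likelihood requires a complete model. We therefore add to LM's notion of decentralization that the mechanism is known and uses the shocks only through the responses. Unknown selection probabilities can be included in $\theta$ by giving $Z_i$ a payoff-irrelevant component whose law depends on $\theta$.

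\begin{assump}[Smoothness]\label{asmooth}
Each of $f_\theta(z)$ and $q_\theta(\rho\mid u,z,z')$ is continuously differentiable in $\theta$, and is either positive for all $\theta$ or zero for all $\theta$. For every $k\ge2$,
\[
\int|\nabla\log f_\theta|^kf_\theta\le C
\quad\text{and}\quad
\sum_\rho|\nabla\log q_\theta(\rho\mid u,z,z')|^k\,q_\theta(\rho\mid u,z,z')\le Ce^{-cu}.
\]
\end{assump}

\subsection{Data}

Partition $\R^d$ into unit \emph{cells} indexed by $\Z^d$. The unit of length is arbitrary, so a cell may hold any fixed expected number of nodes. For a finite set $U$ of cells, the \emph{record} $Y_U$ lists the nodes positioned in $U$ under independent uniform identifiers. It reports
\begin{itemize}
\item for each such node, its cell and a known function, with values in a standard Borel space, of $Z_i$ and of its position within the cell;
\item for each pair of such nodes, $A_{ij}\,e(Z_i,Z_j)$, where $e$ is a known symmetric function with values in $\{0,1\}$.
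\end{itemize}
The first item covers everything from fully observed types to fully latent ones. In the second, $e\equiv1$ means that all links are seen. Other choices describe surveys, with a sampling indicator included in $Z_i$.

Let $W_L=\{1,\dots,L\}^d$, identified with the union of its cells. The data are $Y_{W_{L_n}}$. We denote their law by $Q_{n,\theta}$ and put $v_n=L_n^d$.

\begin{assump}[Window]\label{awin}
The window $W_{L_n}$ lies in $\Lambda_n$ at sup-norm distance at least $\sqrt{L_n}$ from its complement, and $\kappa v_n/n\to\gamma\in(0,1)$.
\end{assump}

Nodes outside the window take part in the game, and the likelihood integrates them out.

\section{Information}\label{sinfo}

This section makes no reference to networks.

\subsection{Abstract LAN Theorem}

Consider a measurable space with shifts $(\tau_t)_{t\in\Z^d}$ and shift-invariant laws $P_\theta$. Each finite $U\subset\Z^d$ has a $\sigma$-field $\F_U$, increasing in $U$. If $g$ is $\F_U$-measurable, then $g\circ\tau_t$ is $\F_{U+t}$-measurable. Let $P_{L,\theta}$ be the restriction of $P_\theta$ to $\F_{W_L}$.

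\begin{assump}[Mixing]\label{amix}
For every $k$, all disjoint finite $U,U'$, and all functions $g,g'$ bounded by one and measurable with respect to $\F_U,\F_{U'}$ respectively,
\[
|\cov_\theta(g,g')|\le C\,|U|\,\dist(U,U')^{-k}.
\]
\end{assump}

\begin{assump}[Scores]\label{ascore}
The map $\theta\mapsto P_{L,\theta}$ is continuously differentiable in total variation. Its gradient has a density $\dot\ell_{L,\theta}$ with respect to $P_{L,\theta}$, and $\E_\theta|\dot\ell_{L,\theta}|^k\le CL^{dk/2}$ for every $k$ and $L$.
\end{assump}

Both assumptions survive when the $\F_U$ are replaced by a smaller family of the same kind, since scores are then replaced by conditional expectations. They can thus be checked with all latent variables revealed.

Define the normalized score and information
\[
\Delta_L(\theta)=L^{-d/2}\dot\ell_{L,\theta},\qquad I_L(\theta)=\var_\theta(\Delta_L(\theta)).
\]
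A \emph{local statistic} is a bounded, possibly vector-valued function $g$ that is $\F_U$-measurable for some finite $U$. Let $\bar g_L$ be the average of $g\circ\tau_t$ over all $t$ with $U+t\subseteq W_L$, and put
\[
m_g(\theta)=\E_\theta g,\qquad \dot m_g(\theta)=\frac{\partial m_g(\theta)}{\partial\theta'},\qquad
\Sigma_g(\theta)=\sum_{t\in\Z^d}\cov_\theta(g,g\circ\tau_t).
\]

\begin{theorem}\label{tabs}
Suppose Assumptions \ref{amix} and \ref{ascore} hold.
\begin{enumerate}
\item[(a)] For every $\theta$, $I_L(\theta)$ converges to a matrix $J(\theta)$. Moreover,
\begin{gather}
a'J(\theta)a=\sup_g\big\{2\dot m_g(\theta)a-\Sigma_g(\theta)\big\}\quad\text{for all }a\in\R^p,\label{var}\\
I_L(\theta)\preceq J(\theta)+CL^{-1/2}\Id\quad\text{for all }L,\label{oneside}
\end{gather}
where the supremum is over scalar local statistics.
\item[(b)] For every $\theta$, $\Delta_L(\theta)\dto\N(0,J(\theta))$ under $P_\theta$. For each $\varepsilon>0$ there is an $\R^p$-valued local statistic $g$ with
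\[
\limsup_{L\to\infty}\E_\theta\big|\Delta_L(\theta)-L^{d/2}(\bar g_L-m_g(\theta))\big|^2\le\varepsilon .
\]
\item[(c)] Let $\Theta^*$ be the set of Lebesgue points of $\tr J$. Then $\Theta\setminus\Theta^*$ is Lebesgue-null and meagre. For every $\theta_0\in\Theta^*$ and every bounded sequence $h_L$, under $P_{\theta_0}$,
\[
\log\frac{dP_{L,\theta_0+L^{-d/2}h_L}}{dP_{L,\theta_0}}
=h_L'\Delta_L(\theta_0)-\tfrac12h_L'J(\theta_0)h_L+o_p(1).
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{appA}. \end{proof}

\subsection{Outline of Proof}

\noindent\textbf{Step 1.} By the Cram\'er--Rao inequality, no local moment carries more information per cell than $\liminf_LI_L$. Conversely, take the score of a block of side $b$, truncate it, and use it as a local statistic. Well-separated blocks are nearly uncorrelated, so this moment carries information close to $I_b$. The two bounds together give (a). The squared distance between the score and a suitably scaled moment is the difference of their informations, which gives (b).

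\medskip
\noindent\textbf{Step 2.} Normality of the score at $\theta_0$ does not imply LAN, because nearby parameters might carry much more information than $\theta_0$. Inequality \eqref{oneside} bounds their information by a function that does not depend on $L$. At a Lebesgue point of that function, most nearby parameters have no more information than $\theta_0$ in the limit. One moment then approximates the score at most of them at once. Integrating this approximation gives the quadratic expansion.

\subsection{Related Literature}\label{srel}

Le Cam and Yang (1988) study when LAN survives a loss of information. Bickel and Ritov (1996) and Bickel, Ritov and Ryd\'en (1998) treat hidden Markov chains, where the conditional chain forgets its past. For partially observed Gibbs fields, Comets and Gidas (1992) prove consistency of maximum likelihood.

Several ingredients of our proof are classical. Superadditivity of Fisher information appears in Carlen (1991) and Kagan and Landsman (1997). Block likelihoods are used by Ryd\'en (1994), and scores of auxiliary models serve as moments in Gallant and Tauchen (1996). Chamberlain (1987) approaches an efficiency bound through growing sets of moments. Almost-everywhere statements in efficiency theory go back to Le Cam (1953) and Bahadur (1964). What we add is the passage from the one-sided bound \eqref{oneside} to LAN, which needs no analysis of a conditional law.

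\section{LAN for Network Formation}\label{slan}

\subsection{Main Result}

The \emph{stationary model} replaces the $n$ positions by a Poisson process of intensity $\kappa$ on $\R^d$. Its strategic neighborhoods are almost surely finite (Lemma \ref{lloc}), so Assumption \ref{asel} defines its network. Let $P_\theta$ be the law of its records, and let $\F_U$ be generated by $Y_U$.

\begin{theorem}\label{tnet}
Under Assumptions \ref{ahom}--\ref{asmooth}, the stationary model satisfies Assumptions \ref{amix} and \ref{ascore}. Let $J$ and $\Theta^*$ be as in Theorem \ref{tabs}. Suppose Assumption \ref{awin} also holds, fix $\theta_0\in\Theta^*$, and write $\Delta_n$ for $\Delta_{L_n}(\theta_0)$ evaluated at the data. Then under $Q_{n,\theta_0}$, for every bounded sequence $h_n$,
\begin{equation}\label{lan}
\log\frac{dQ_{n,\theta_0+h_n/\sqrt{v_n}}}{dQ_{n,\theta_0}}
=h_n'\Delta_n-\tfrac12h_n'J(\theta_0)h_n+o_p(1),
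\qquad \Delta_n\dto\N(0,J(\theta_0)).
\end{equation}
\end{theorem}
\begin{proof} See Appendix \ref{appB}. \end{proof}

When $J(\theta_0)$ is nonsingular, H\'ajek's convolution and local asymptotic minimax theorems apply (Ibragimov and Has'minskii, 1981, Ch.~II). Thus $J(\theta_0)^{-1}$ is the efficiency bound for $\sqrt{v_n}(\hat\theta-\theta_0)$. The bound covers estimators that use global features of the record, such as its spectrum or an estimated partition into communities.

\begin{remark}
If the population size is Poisson with mean $n$, Lemma \ref{lloc} shows that $Q_{n,\theta}$ is within $O(n^{-k})$ of $P_{L_n,\theta}$ for every $k$. Our proofs then apply with the weight $w_n$ of Lemma \ref{ldep} replaced by one, and $\gamma=1$ is allowed. Only a vanishing fraction of nodes need be left out.

A general argument cannot ignore even that fraction. Let $\xi_t$, $t\in\Z$, be i.i.d.\ $\N(\theta,1)$, and suppose only the differences $\xi_t-\xi_{t-1}$ are seen. A window has no information about $\theta$. If instead the system has a boundary at which $\xi_0=0$, the differences reveal every $\xi_t$. We do not know whether a similar effect occurs in Example \ref{ex}.
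\end{remark}

\subsection{Exceptional Parameters}

\begin{proposition}\label{pfail}
There is a model satisfying Assumptions \ref{ahom}--\ref{awin} and a parameter $\theta_0$ at which \eqref{lan} fails for every choice of $\Delta_n$ and $J(\theta_0)$.
\end{proposition}

\begin{proof}
Let $d=2$, and let $Z_i=\pm1$ with probabilities $\frac12\pm\theta$, where $|\theta|<\frac12$. Link two nodes exactly when they are within Euclidean distance one and $Z_i=Z_j$. Positions and links are observed. The response probabilities do not depend on $\theta$ and $D$ is empty, so Assumptions \ref{ahom}--\ref{asmooth} hold. Choose the window as in Assumption \ref{awin}.

Reversing all signs leaves the record unchanged, so $Q_{n,\theta}=Q_{n,-\theta}$. If \eqref{lan} held at $\theta_0=0$, comparing $h$ with $-h$ would give $\Delta_n=o_p(1)$ and $J(0)=0$. The likelihood ratios would tend to one, and $\|Q_{n,h/\sqrt{v_n}}-Q_{n,0}\|_\TV$ would tend to zero for every $h$.

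Now take $\kappa$ above the continuum percolation threshold, and join all pairs in the window within distance one. With probability tending to one, the largest component $H$ of this geometric graph has at least $cv_n$ nodes. This holds for Poisson positions (Penrose, 2003, Ch.~10), and so for ours by Lemma \ref{ldep}(a). Along each edge of this graph the record reveals $Z_iZ_j$. Hence it reveals $T=|H|^{-1/2}|\sum_{i\in H}Z_i|$. Given positions, $|H|^{-1/2}\sum_{i\in H}Z_i$ has mean $2\theta|H|^{1/2}$ and variance at most one. By Chebyshev's inequality, $\{T>2\}$ has probability at most $1/4$ at $\theta=0$. For large $h$ it has probability at least $3/4-o(1)$ at $\theta=h/\sqrt{v_n}$. This is a contradiction.
\end{proof}

In this model the data tie together the attributes of arbitrarily distant nodes. Theorem \ref{tnet} nevertheless gives LAN at almost every $\theta$.

\subsection{Method of Proof}

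Passing from shocks to responses moves $\theta$ out of the equilibrium map and into the law of the configuration, whose score is an explicit sum over nodes and pairs. Subcriticality and homophily confine strategic neighborhoods to bounded regions with high probability. This idea is due to Leung (2019) and LM, and it gives mixing. It also lets us write the score of a window as a convergent series of conditional expectations of configuration scores. Finally, fixing the population size only reweights the stationary law by a bounded function of an ancillary count, up to a vanishing error.

\section{Applications to Inference}\label{sinf}

\subsection{Efficient Estimators}

Let $\Theta_0\subset\Theta$ be a compact rectangle with the true value $\theta_0$ in its interior.

\begin{assump}[Identification]\label{aid}
The matrix $J(\theta_0)$ is nonsingular. For each $\theta\in\Theta_0\setminus\{\theta_0\}$ there is an $L$ with $P_{L,\theta}\ne P_{L,\theta_0}$.
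\end{assump}

Let $\mathcal L_n(\theta)$ be the likelihood of the record under $Q_{n,\theta}$. Appendix \ref{appC} shows that it has a version continuous in $\theta$, which we use. Let $\hat\theta_n$ maximize it over $\Theta_0$.

The likelihood may be hard to compute, so we also consider moment estimators. Fix a sequence of scalar local statistics that contains, for each $L$, the indicators of a countable algebra generating $\F_{W_L}$. Their averages count the occurrences of local patterns of nodes and links. Let $g^K$ collect the first $K$ statistics, write $m_K$ and $\Sigma_K$ for its mean and long-run variance, and put
\[
\Omega_K(\theta)=\big(\Sigma_K(\theta)+K^{-1}\Id\big)^{-1},\qquad
J_K(\theta)=\dot m_K(\theta)'\,\Omega_K(\theta)\,\dot m_K(\theta).
\]
These are determined by expectations of local statistics and so can be approximated by simulation. Let $\tilde\theta$ minimize $|\bar g^K_{L_n}-m_K(\theta)|$ over $\Theta_0$. Let $\hat\theta_{n,K}$ minimize the quadratic form in the same difference with weight matrix $\Omega_K(\tilde\theta)$.

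\begin{theorem}\label{test}
Suppose Assumptions \ref{ahom}--\ref{awin} and \ref{aid} hold and $\theta_0\in\Theta^*$. Write $J=J(\theta_0)$. The following hold under $Q_{n,\theta_0}$.
\begin{enumerate}
\item[(a)] $\sqrt{v_n}(\hat\theta_n-\theta_0)=J^{-1}\Delta_n+o_p(1)\dto\N(0,J^{-1})$, and
\[
2\log\big(\mathcal L_n(\hat\theta_n)/\mathcal L_n(\theta_0)\big)\dto\chi^2_p .
\]
\item[(b)] Take a prior on $\Theta_0$ with a bounded density that is continuous and positive at $\theta_0$. The total variation distance between the posterior of $\sqrt{v_n}(\theta-\theta_0)$ and $\N(J^{-1}\Delta_n,J^{-1})$ tends to zero in probability.
\item[(c)] For each sufficiently large $K$, $\sqrt{v_n}(\hat\theta_{n,K}-\theta_0)$ has a centered normal limit with variance at most $J_K(\theta_0)^{-1}$. As $K\to\infty$, $J_K(\theta_0)^{-1}$ decreases to $J^{-1}$.
\end{enumerate}
Part (c) does not require $\theta_0\in\Theta^*$.
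\end{theorem}
\begin{proof} See Appendix \ref{appC}. \end{proof}

The moments in (c) are local in space. They may involve nearby nodes that are not connected to each other, so they form a larger class than counts of connected subnetworks.

\subsection{Primitive Conditions for Identification}

Assumption \ref{aid} can be checked in a small game. Fix $b$, and let $P^0_\theta$ be the law of $Y_{W_b}$ when all nodes of the stationary model outside $W_b$ are deleted before the network forms.

\begin{proposition}\label{psmall}
Let Assumptions \ref{ahom}--\ref{asmooth} hold. Suppose that $P^0_\theta\neq P^0_{\theta_0}$ for all $\theta\in\Theta_0\setminus\{\theta_0\}$, and that $a'\nabla P^0_{\theta_0}\ne0$ for all $a\ne0$. Then Assumption \ref{aid} holds.
\end{proposition}
\begin{proof} See Appendix \ref{appC}. \end{proof}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $\Psi(x)=x\Phi(x)+\phi(x)$.

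\begin{cor}
In Example \ref{ex}, let $\Theta$ be the set of parameters with $\theta_2,\theta_3,\theta_4>0$ and
\begin{equation}\label{exsub}
\frac{\kappa\pi}{2\theta_3}\big[\Psi(\theta_1+\theta_2)-\Psi(\theta_1)+\Psi(\theta_1+\theta_4+\theta_2)-\Psi(\theta_1+\theta_4)\big]<1 .
\end{equation}
Suppose Assumption \ref{awin} holds and all positions and links in the window are observed. Then the conclusions of Theorems \ref{tnet} and \ref{test} hold at almost every $\theta_0$ in any compact rectangle $\Theta_0\subset\Theta$. The same is true of the three-parameter model with $\theta_4=0$.
\end{cor}

\begin{proof}
Put $x=\theta_1+\theta_4\ind\{z=z'\}-\theta_3u^2$. The three possible responses have probabilities $\Phi(x)$, $\theta_2\int_0^1\phi(x+s\theta_2)\,ds$ and $1-\Phi(x+\theta_2)$. The first two decay faster than exponentially in $u$, and their logarithmic gradients are at most $C(1+u^4)$. The third is bounded away from zero, and its gradient decays faster than exponentially. This gives Assumptions \ref{ahom} and \ref{asmooth}.

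The operator $\mathcal K_\theta$ is a symmetric nonnegative $2\times2$ matrix. Both row sums equal the left side of \eqref{exsub}, which gives Assumption \ref{asub}. The least equilibrium is reached from the robust links by repeatedly adding pairs of $D$ that have a common neighbor. On a component $H$ this process uses only the configuration on $H^+$, which gives Assumption \ref{asel}.

We apply Proposition \ref{psmall} with $b=1$. If the cell holds exactly two nodes, at squared distance $y$, they link with probability
\[
\tfrac12\Phi(\theta_1-\theta_3y)+\tfrac12\Phi(\theta_1+\theta_4-\theta_3y).
\]
This function is analytic in $y$, and on $\R$ it is the survival function of a normal mixture. Finite normal mixtures are identified (Teicher, 1963), so it determines $(\theta_1,\theta_3,\theta_4)$. If its derivative in direction $a$ vanishes, then
\[
(a_1-a_3y)\phi(\theta_1-\theta_3y)+(a_1+a_4-a_3y)\phi(\theta_1+\theta_4-\theta_3y)\equiv0 .
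\]
The ratio of the two densities is a nonconstant exponential in $y$, so $a_1=a_3=a_4=0$. In the three-parameter model the same conclusions for $(\theta_1,\theta_3)$ are immediate.

If the cell holds exactly three nodes, the network is $\{ij,ik\}$ precisely when $ij$ and $ik$ are robust and $jk$ is robustly absent. The probability of this event has a strictly negative derivative in $\theta_2$. This identifies $\theta_2$ and gives $a_2=0$.
\end{proof}

\section{Conclusion}\label{sconc}

For a spatially homogeneous model with known selection, observed on an interior window, the weak dependence that gives a central limit theorem for network moments also gives a likelihood theory at almost every parameter. Local moments exhaust the Fisher information, even when the latent attributes are strongly dependent given the data.

Three extensions remain open. Non-uniform densities and the population boundary both break the comparison between a window and its blocks on which \eqref{oneside} rests. With no location information, the blocks are not observed at all. With a nonparametric selection mechanism, the relevant bound is semiparametric.

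\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{tabs}}\label{appA}

Assumptions \ref{amix} and \ref{ascore} are in force. Write $\Gamma_L(g,\theta)=L^{d/2}(\bar g_L-m_g(\theta))$.

\begin{lemma}\label{lsum}
Let $g$ be a local statistic. Then $\dot m_g$ and $\Sigma_g$ are continuous, and $\var_\theta(\Gamma_L(g,\theta))\to\Sigma_g(\theta)$ locally uniformly. For large $L$,
\begin{equation}\label{covid}
\cov_\theta\big(\Gamma_L(g,\theta),\Delta_L(\theta)\big)=\dot m_g(\theta).
\end{equation}
Furthermore $\Gamma_L(g,\theta)\dto\N(0,\Sigma_g(\theta))$, and $\E_\theta|\Gamma_L(g,\theta)|^k\le C$ for every $k$, with $C$ depending on $g$.
\end{lemma}

\begin{proof}
Assumption \ref{ascore} makes $\dot m_g$ and each $\cov_\theta(g,g\circ\tau_t)$ continuous. Assumption \ref{amix} makes these covariances summable, locally uniformly. This proves the first claim. Differentiating $\E_\theta\bar g_L=m_g(\theta)$ gives \eqref{covid}.

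The theorem of Bolthausen (1982) gives a central limit theorem over cubes for any bounded stationary field whose strong mixing coefficients, between a set of bounded size and an arbitrary set, decay faster than every power of the distance. Assumption \ref{amix} gives this property for $(g\circ\tau_t)$. A linear combination with zero limiting variance tends to zero in $L^2$.

For the moment bound, note that $k$ sites of diameter $s$ can be split into two groups at distance at least $s/k$. Every mixed moment of the corresponding translates factors across the groups, up to an error smaller than any power of $s$. The joint cumulant vanishes under exact factorization, so it obeys the same bound. Every cumulant of the sum of the translates is therefore $O(L^d)$. Its centered moment of even order $k$ is then $O(L^{dk/2})$.
\end{proof}

\begin{lemma}\label{lblock}
Fix $\theta$, and define the local statistic $g_b=b^{-d}\dot\ell_{b,\theta}\ind\{|\dot\ell_{b,\theta}|\le b^d\}$. Holding this function fixed when differentiating its mean,
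\[
|\dot m_{g_b}(\theta)-I_b(\theta)|\le Cb^{-1/2},\qquad
\Sigma_{g_b}(\theta)\preceq I_b(\theta)+Cb^{-1/2}\Id .
\]
\end{lemma}

\begin{proof}
Let $T=b^dg_b$. We have $\dot m_{g_b}(\theta)=b^{-d}\E_\theta[T\dot\ell_{b,\theta}']$ and
\[
\E_\theta\big[|\dot\ell_{b,\theta}|^2\ind\{|\dot\ell_{b,\theta}|>b^d\}\big]\le b^{-2d}\,\E_\theta|\dot\ell_{b,\theta}|^4\le C .
\]
This proves the first bound.

Let $|a|=1$ and $b_+=b+\lceil\sqrt b\rceil$. For $t\ne0$, the blocks $W_b$ and $W_b+b_+t$ are at distance at least $\sqrt b\,|t|_\infty$. Assumption \ref{amix} with $k=6d$ gives
\[
\sum_{t\ne0}|\cov_\theta(a'T,a'T\circ\tau_{b_+t})|\le Cb^{3d}\sum_{t\neq0}(\sqrt b\,|t|_\infty)^{-6d}\le C .
\]
Also $\var_\theta(a'T)\le b^da'I_ba$. Split the sum of $a'T\circ\tau_t$ over $t\in W_{jb_+}$ according to the residue of $t$ modulo $b_+$. This gives $b_+^d$ sums, each with variance at most $j^d(b^da'I_ba+C)$. By the triangle inequality in $L^2$, the full sum has variance at most $b_+^{2d}j^d(b^da'I_ba+C)$. Divide by $(jb_+)^db^{2d}$ and let $j\to\infty$ to obtain
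\[
a'\Sigma_{g_b}a\le(b_+/b)^d\,(a'I_ba+Cb^{-d}).
\]
Since $I_b\preceq C\Id$, the second bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tabs}]
\textbf{Part (a).} Let $|a|=1$, and denote the supremum in \eqref{var} by $\mathcal J(a)$. For a scalar local statistic $g$, Lemma \ref{lsum} gives
\[
0\le\E_\theta\big(a'\Delta_L(\theta)-\Gamma_L(g,\theta)\big)^2=a'I_La-2\dot m_ga+\Sigma_g+o(1).
\]
Thus $\mathcal J(a)\le\liminf_La'I_La$. Taking $g=a'g_b$ and using Lemma \ref{lblock} gives $\mathcal J(a)\ge a'I_ba-Cb^{-1/2}$ for every $b$. Hence $a'I_La\to\mathcal J(a)$. Homogeneity and polarization give convergence of the matrices, together with \eqref{var} and \eqref{oneside}.

\medskip
\noindent\textbf{Part (b).} By the two lemmas,
\[
\E_\theta|\Delta_L(\theta)-\Gamma_L(g_b,\theta)|^2\to\eta_b:=\tr(J-2\dot m_{g_b}+\Sigma_{g_b})\le\tr(J-I_b)+Cb^{-1/2}.
\]
So $\eta_b\to0$ as $b\to\infty$, which is the approximation claim. It also implies $\Sigma_{g_b}\to J$. Each $\Gamma_L(g_b,\theta)$ is asymptotically $\N(0,\Sigma_{g_b})$, so $\Delta_L(\theta)\dto\N(0,J)$.

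\medskip
\noindent\textbf{Part (c).} By \eqref{var}, each diagonal entry of $J$ is a supremum of continuous functions. So $\tr J$ is lower semicontinuous, and it is locally bounded. Almost every point is therefore a Lebesgue point. Every continuity point is one too, and the discontinuity points of a lower semicontinuous function form a meagre set.

Fix $\theta_0\in\Theta^*$ and $R<\infty$. Write $J=J(\theta_0)$ and $\theta_h=\theta_0+L^{-d/2}h$. Construct $g_b$ and $\eta_b$ at $\theta_0$, and let $\dot m_b,\Sigma_b$ be the values of $\dot m_{g_b},\Sigma_{g_b}$ there.

Fix $b$ and consider $\Gamma_L(g_b,\theta_0)$ under $P_{\theta_h}$. By Lemma \ref{lsum}, its mean tends to $\dot m_bh$, its variance to $\Sigma_b$, and its covariance with $\Delta_L(\theta_h)$ to $\dot m_b$. These limits are uniform in $|h|\le R+1$. Using \eqref{oneside} at $\theta_h$,
\begin{align*}
\E_{\theta_h}|\Delta_L(\theta_h)&-\Gamma_L(g_b,\theta_0)+Jh|^2\\
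&=\tr\big(I_L(\theta_h)-2\dot m_b+\Sigma_b\big)+|(\dot m_b-J)h|^2+o(1)\\
&\le|\tr J(\theta_h)-\tr J|+\eta_b+|(\dot m_b-J)h|^2+o(1).
\end{align*}
We know that $\eta_b\to0$ and $\dot m_b\to J$. We can therefore let $b=b(L)$ grow so slowly that $\Gamma=\Gamma_L(g_{b(L)},\theta_0)$ satisfies
\begin{equation}\label{key}
\E_{\theta_h}|\Delta_L(\theta_h)-\Gamma+Jh|^2\le e_L(h)^2:=|\tr J(\theta_h)-\tr J|+\delta_L
\end{equation}
for all $|h|\le R+1$, where $\delta_L\to0$. The functions $e_L$ are uniformly bounded. Since $\theta_0$ is a Lebesgue point, $\int_{|h|\le R+1}e_L(h)\,dh\to0$.

Fix $B<\infty$ and define finite measures
\[
\mu_h=\ind\{|\Gamma|\le B\}\exp\big(-h'\Gamma+\tfrac12h'Jh\big)\,P_{L,\theta_h}.
\]
The map $h\mapsto\mu_h$ is continuously differentiable in total variation, with
\[
\nabla\mu_h=(\Delta_L(\theta_h)-\Gamma+Jh)\,\mu_h .
\]
By \eqref{key}, $\|\nabla\mu_h\|_\TV\le Ce_L(h)$, where constants may now depend on $B$ and $R$. Take $|h|\le R$ and $|u|\le s\le1$, and integrate along the path from $0$ to $u$ to $u+h$ to $h$. This gives
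\[
\|\mu_h-\mu_0\|_\TV\le Cs+C\int_0^1e_L(u+xh)\,dx .
\]
Averaging over $u$ in the ball of radius $s$ bounds the left side by $Cs+Cs^{-p}\int_{|y|\le R+1}e_L(y)\,dy$. Let $L\to\infty$ and then $s\to0$. It follows that $\sup_{|h|\le R}\|\mu_h-\mu_0\|_\TV\to0$. Multiplying by $\exp(h'\Gamma-\frac12h'Jh)$, which is bounded on $\{|\Gamma|\le B\}$, we obtain
\begin{equ\
ation}\label{tvlan}
\sup_{|h|\le R}\Big\|\ind\{|\Gamma|\le B\}\Big(P_{L,\theta_h}-e^{h'\Gamma-h'Jh/2}P_{L,\theta_0}\Big)\Big\|_\TV\to0 .
\end{equation}
At $h=0$, \eqref{key} shows that $\Gamma=\Delta_L(\theta_0)+o_p(1)$, so $\Gamma$ is tight under $P_{\theta_0}$. Since $B$ is arbitrary, \eqref{tvlan} proves the expansion.
\end{proof}

\section{Proof of Theorem \ref{tnet}}\label{appB}

Assumptions \ref{ahom}--\ref{asmooth} are in force. Distances in this appendix are in the sup norm, and $W^r$ is the $r$-neighborhood of $W$. For a Borel set $G$, let $A^G$ be the network formed by the nodes of the stationary model that lie in $G$.

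\subsection{The Stationary Model}

For $r\ge1$, call a cell \emph{$r$-good} if
\begin{enumerate}
\item[(i)] no path of $\lfloor\sqrt r\rfloor$ links of $D$ starts at a node in the cell, and
\item[(ii)] no link of $M$ longer than $\sqrt r$ has an endpoint within distance $r$ of the cell.
\end{enumerate}
Deleting nodes preserves goodness.

\begin{lemma}\label{lloc}
A cell is $r$-good with probability at least $1-Ce^{-c\sqrt r}$, and all strategic neighborhoods are almost surely finite. Suppose a cell is $r$-good and $G,G'$ coincide within distance $r$ of it. Then its nodes have the same links in $A^G$ and $A^{G'}$.
\end{lemma}

\begin{proof}
By the Mecke formula (Last and Penrose, 2017, Ch.~4) and Assumption \ref{asub}, the expected number of paths of $k$ links of $D$ starting in a cell is $\kappa\langle1,\mathcal K_\theta^k1\rangle\le\kappa(1-c)^k$. By Assumption \ref{ahom}, the expected number of links violating (ii) is at most $Cr^d\int_{|x|>\sqrt r}e^{-c|x|}dx$. This proves the probability bound.

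Let $i$ lie in an $r$-good cell, and let $H$ be its component among the nodes in $G$. By (i), every node of $H^+$ is reached from $i$ by at most $\lfloor\sqrt r\rfloor$ links of $M$. Induction along such a path, using (ii), places that node within distance $r$ of the cell. Thus $H^+$ is finite, and $H$ and $H^+$ are the same for $G$ and $G'$. Assumption \ref{asel} gives the last claim. Almost surely every cell is $r$-good for some $r$, which gives finiteness everywhere.
\end{proof}

\begin{lemma}\label{lmix}
The stationary model satisfies Assumption \ref{amix}.
\end{lemma}

\begin{proof}
We may assume $s=\dist(U,U')\ge12$. Let $G$ be the union of the cells with index at distance less than $s/2$ from $U$. The record of $U$ in $A^G$ is independent of the record of $U'$ in $A^{G^c}$. By Lemma \ref{lloc}, these equal $Y_U$ and $Y_{U'}$ if every cell of $U$ is $(s/3)$-good and every $t\in U'$ is $(\dist(t,U)/3)$-good. At most $C|U|j^{d-1}$ cells lie at distance $j$ from $U$. The probability of failure is therefore at most $C|U|\sum_{j\ge s}j^{d-1}e^{-c\sqrt j}$. The covariance is bounded by a constant times this probability.
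\end{proof}

The configuration on a bounded region has density $\mathcal L^c_\theta=\prod_if_\theta(Z_i)\prod_{\{i,j\}}q_\theta(R_{ij}\mid\cdot)$ with respect to a measure that does not involve $\theta$. Write $\sigma_\theta=\nabla\log\mathcal L^c_\theta$.

\begin{lemma}\label{lcomp}
Consider the stationary configuration on a region contained in $v\ge1$ cells, or the configuration of the $n$-node model with $v=n$. Its law is continuously differentiable in total variation with score $\sigma_\theta$, and $\|\sigma_\theta\|_k\le C\sqrt v$ for every $k$.
\end{lemma}

\begin{proof}
First consider any densities $\psi_\theta$ with common support that are pointwise continuously differentiable and have locally bounded Fisher information. They are continuous in $L^1$ by Scheff\'e's lemma. For every event $E$, Cauchy--Schwarz gives $\int_E|\nabla\psi_\theta|\le C(\int_E\psi_\theta)^{1/2}$. By Vitali's theorem, $\nabla\psi_\theta$ is continuous in $L^1$. So $\psi_\theta$ is continuously differentiable in $L^1$, and its score has mean zero. This applies to $f_\theta$ and $q_\theta$. It will apply to $\mathcal L^c_\theta$ once the moment bound is proved.

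Let $k\ge2$ and $T=\sum_{i,j}e^{-c\|X_i-X_j\|}$, with diagonal terms included. Apply Rosenthal's inequality to the node terms of $\sigma_\theta$ given positions, and to the pair terms given types. By Assumption \ref{asmooth}, $\E|\sigma_\theta|^k\le C\,\E[T^{k/2}+T]$. The cell counts $N_t$ are Poisson or binomial with mean at most $\kappa$, so their moments are bounded. Hence
\[
\|T\|_{k/2}\le C\sum_{t,t'}e^{-c|t-t'|}\|N_tN_{t'}\|_{k/2}\le Cv .\qedhere
\]
\end{proof}

\begin{lemma}\label{lscore}
Let $W=W_L$, and let $P^G_\theta$ be the law of the record of $W$ in $A^G$. Then $\theta\mapsto P^G_\theta$ is continuously differentiable in total variation, and it has a score with $L^k$ norm at most $CL^{d/2}$. For all integers $r\ge L$, uniformly in $G$,
\begin{equation}\label{c1}
\|P^G_\theta-P^{G\cap W^r}_\theta\|_\TV+\|\nabla P^G_\theta-\nabla P_\theta^{G\cap W^r}\|_\TV\le Ce^{-c\sqrt r}.
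\end{equation}
In particular, the stationary model satisfies Assumption \ref{ascore}.
\end{lemma}

\begin{proof}
For $j\ge0$, put $r_j=2^jr$ and $G_j=G\cap W^{r_j}$. Let $Y^j$ and $Y$ be the records of $W$ in $A^{G_j}$ and $A^G$. Let $\sigma^j$ be the score of the configuration on $G_j$. We write $\varepsilon_j$ for any bound of the form $Ce^{-c\sqrt{r_j}}$. Lemmas \ref{lloc} and \ref{lcomp} give
\[
P(Y^j\neq Y)\le\varepsilon_j,\qquad\|\sigma^j\|_k\le Cr_j^{d/2}.
\]

By Assumption \ref{asel}, $Y^j$ is obtained from the configuration on $G_j$ by a rule that does not involve $\theta$. It is equally obtained from the configuration on $G_{j+1}$. Hence $P^{G_j}_\theta$ is continuously differentiable, and for every event $E$,
\[
\nabla P_\theta^{G_j}(E)=\E[\sigma^j\ind\{Y^j\in E\}]=\E[\sigma^{j+1}\ind\{Y^j\in E\}].
\]
Replacing $Y^j$ by $Y$ changes either expectation by at most $\varepsilon_j$, by Cauchy--Schwarz. With $\bar\sigma^j=\E[\sigma^j\mid Y]$, it follows that
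\[
\|\nabla P^{G_j}_\theta-\bar\sigma^jP^G_\theta\|_\TV\le\varepsilon_j,\qquad
\|\bar\sigma^{j+1}-\bar\sigma^j\|_1\le\varepsilon_j .
\]
The laws $P^{G_j}_\theta$ and their gradients therefore converge, locally uniformly in $\theta$. So $P^G_\theta$ is continuously differentiable, \eqref{c1} holds, and the score is $\lim_j\bar\sigma^j$.

For $k\ge2$, Jensen's inequality gives $\|\bar\sigma^{j+1}-\bar\sigma^j\|_{2k}\le Cr_j^{d/2}$. Interpolating with the $L^1$ bound gives $\|\bar\sigma^{j+1}-\bar\sigma^j\|_k\le\varepsilon_j$. With $r=L$, the score has $L^k$ norm at most $\|\sigma^0\|_k+\sum_j\varepsilon_j\le CL^{d/2}$.
\end{proof}

\subsection{De-Poissonization}

Now impose Assumption \ref{awin}. Write $W=W_{L_n}$ and $v=v_n$. Let $N$ be the number of nodes in $W$, and put $\bar N=(N-\kappa v)/\sqrt{\kappa v}$. Let $w_n(j)$ be the probability of $N=j$ in the $n$-node model divided by its probability in the stationary model.

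\begin{lemma}\label{ldep}
We have $w_n\le C$, and the following hold.
\begin{enumerate}
\item[(a)] $Q_{n,\theta}(E)\le CP_{L_n,\theta}(E)+Cn^{-k}$ for every event $E$ and every $k$.
\item[(b)] $\|Q_{n,\theta}-w_n(N)P_{L_n,\theta}\|_\TV\to0$, locally uniformly in $\theta$.
\item[(c)] Under $Q_{n,\theta}$, $\Delta_{L_n}(\theta)\dto\N(0,J(\theta))$. For each local statistic $g$, $\Gamma_{L_n}(g,\theta)$ has a centered normal limit with variance at most $\Sigma_g(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $n$-node configuration is the stationary configuration on $\Lambda_n$ conditioned to have $n$ nodes. Hence
\[
w_n(j)=\frac{P(\mathrm{Poisson}(n-\kappa v)=n-j)}{P(\mathrm{Poisson}(n)=n)} .
\]
By the local limit theorem for the Poisson law, $w_n\le C$ and $w_n(N)=w(\bar N)+o(1)$ uniformly, where
\[
w(x)=(1-\gamma)^{-1/2}\exp\Big(-\frac{\gamma x^2}{2(1-\gamma)}\Big).
\]
Let $r=\lfloor\sqrt{L_n}\rfloor$. The conditioning event has probability at least $cn^{-1/2}$. By Lemma \ref{lloc}, in both models the record of $W$ equals the record computed from the nodes in $W^r$ alone, except with probability $O(n^{-k})$.

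(a) The volume of $W^r$ is $v(1+o(1))$. The calculation of $w_n$, applied to $W^r$, shows that the $n$-node configuration on $W^r$ has a bounded density with respect to the stationary one.

(b) Compare the $n$-node model with the stationary model reweighted by $w_n(N)$. The count $N$ has the same law in both. Let $a_n=|W^r\setminus W|/|\Lambda_n\setminus W|$, which tends to zero. Given $N$, the number of nodes in $W^r\setminus W$ is $\mathrm{Binomial}(n-N,a_n)$ in the first model and $\mathrm{Poisson}((n-\kappa v)a_n)$ in the second.

The binomial law is within $Ca_n$ in total variation of the Poisson law with the same mean. Poisson laws with means $\mu,\mu'$ are within $C|\mu-\mu'|/\sqrt\mu$ of each other, which here is $O_p(\sqrt{a_n})$. Given the two counts, the configuration on $W^r$ has the same law in both models. This proves (b).

(c) The cell counts are i.i.d.\ in the stationary model, so $\bar N$ is approximated in $L^2$ by sums of truncated counts, which are local statistics. By Lemma \ref{lsum} and Theorem \ref{tabs}(b), the vector $(\Delta_{L_n}(\theta),\Gamma_{L_n}(g,\theta),\bar N)$ has a centered normal limit under $P_\theta$, and its covariances converge.

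By (b), the limit under $Q_{n,\theta}$ is this normal law reweighted by $w$ of the last coordinate. The reweighting lowers the variance of that coordinate from $1$ to $1-\gamma$ and preserves conditional laws given it. The limit is thus centered normal with a weakly smaller covariance matrix. The law of $N$ does not depend on $\theta$, so $\E_\theta[\dot\ell_{L_n,\theta}\mid N]=0$. The limit of the score is therefore independent of the last coordinate and is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tnet}]
Lemmas \ref{lmix} and \ref{lscore} verify Assumptions \ref{amix} and \ref{ascore}. Multiply the signed measure in \eqref{tvlan} by the bounded function $w_n(N)$ and apply Lemma \ref{ldep}(b). This gives \eqref{tvlan} with $Q_{n,\cdot}$ in place of $P_{L_n,\cdot}$. By Lemma \ref{ldep}(a), $\Gamma=\Delta_n+o_p(1)$ under $Q_{n,\theta_0}$ as well. Lemma \ref{ldep}(c) gives the limit law of $\Delta_n$, and \eqref{lan} follows.
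\end{proof}

\section{Proofs for Section \ref{sinf}}\label{appC}

\begin{proof}[Proof of Theorem \ref{test}]
\textbf{Part (c).} Evaluating all terms at $\theta_0$,
\[
a'J_Ka=\max_{\beta\in\R^K}\big\{2\beta'\dot m_Ka-\beta'\Sigma_K\beta-|\beta|^2/K\big\}.
\]
This increases with $K$. Its limit is the supremum in \eqref{var} over finite linear combinations of the chosen statistics. After a shift, any local statistic is the limit in $P_{\theta_0}$-probability of uniformly bounded such combinations on one fixed window. Along this approximation $\dot m_g$ converges by Assumption \ref{ascore}, and $\Sigma_g$ converges by Assumption \ref{amix} and dominated convergence. Hence $J_K$ increases to $J$.

In particular $\dot m_K(\theta_0)$ has full column rank for large $K$. Each $\theta\ne\theta_0$ in $\Theta_0$ is separated from $\theta_0$ by the mean of one of the chosen indicators. By continuity and compactness, for all large $K$,
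\begin{equation}\label{sep}
|m_K(\theta)-m_K(\theta_0)|\ge c_0|\theta-\theta_0|\quad\text{on }\Theta_0
\end{equation}
for some $c_0>0$.

By Lemma \ref{ldep}(c), $\Gamma_{L_n}(g^K,\theta_0)\dto\N(0,\tilde\Sigma)$ with $\tilde\Sigma\preceq\Sigma_K\preceq\Omega_K^{-1}$. With \eqref{sep}, this makes $\tilde\theta$ and $\hat\theta_{n,K}$ both $\sqrt{v_n}$-consistent. The first-order condition and the continuity of $\dot m_K$ and $\Omega_K$ give
\[
\sqrt{v_n}(\hat\theta_{n,K}-\theta_0)=J_K^{-1}\dot m_K'\Omega_K\Gamma_{L_n}(g^K,\theta_0)+o_p(1).
\]
The limit variance is at most $J_K^{-1}$.

\medskip
\noindent\textbf{Parts (a) and (b).} We use the likelihood-process method of Ibragimov and Has'minskii (1981). For $h\in\mathcal H_n=\sqrt{v_n}(\Theta_0-\theta_0)$, put $\theta_h=\theta_0+h/\sqrt{v_n}$. Let $\mathcal R_n(h)$ be the likelihood ratio of $\theta_h$ to $\theta_0$ for the record, and let $\mathcal R_n^c(h)$ be that for the configuration. Then $\mathcal R_n(h)$ is the conditional expectation of $\mathcal R^c_n(h)$ given the record. Set $s=2p+2$ and $\xi_n=\mathcal R_n^{1/(2s)}$. Norms below are taken under $\theta_0$.

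The gradient of $(\mathcal R_n^c)^{1/(2s)}$ is $(\mathcal R_n^c)^{1/(2s)}\sigma_{\theta_h}/(2s\sqrt{v_n})$. It is bounded in $L^{2s}$ by Lemma \ref{lcomp}. The conditional Minkowski inequality transfers the resulting Lipschitz bound to the record:
\begin{equation}\label{lip}
\|\xi_n(h)-\xi_n(\tilde h)\|_{2s}\le C|h-\tilde h| .
\end{equation}

Next fix $K$ satisfying \eqref{sep}, and let $E=\{|\bar g^K_{L_n}-m_K(\theta_0)|>c_0|\theta_h-\theta_0|/2\}$. Use the moment bound of Lemma \ref{lsum}, Lemma \ref{ldep}(a), and $|h|\le C\sqrt n$. They bound both $Q_{n,\theta_0}(E)$ and $Q_{n,\theta_h}(E^c)$ by $C(1+|h|)^{-2k}$, for every $k$. By Cauchy--Schwarz,
\begin{equation}\label{tail}
\|\xi_n(h)\|_s^s=\E\sqrt{\mathcal R_n(h)}\le Q_{n,\theta_0}(E)^{1/2}+Q_{n,\theta_h}(E^c)^{1/2}\le C(1+|h|)^{-k}.
\end{equation}

For large $n$, partition $\mathcal H_n$ into rectangles with sides between one and two. On a rectangle at distance $x$ from the origin, the geometric mean of the bounds from \eqref{lip} and \eqref{tail} gives, for every $k$,
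\[
\|\xi_n(h)-\xi_n(\tilde h)\|_s\le C(1+x)^{-k}|h-\tilde h|^{1/2}.
\]
Since $s/2>p$, Kolmogorov's continuity criterion applies. It gives a continuous version of $\xi_n$, and it bounds the $L^s$ norm of a H\"older seminorm on the rectangle by $C(1+x)^{-k}$. With \eqref{tail}, the supremum of $\xi_n$ on the rectangle obeys the same bound. Summing over rectangles gives $\|\sup_h(1+|h|)\xi_n(h)\|_s\le C$, so
\begin{equation}\label{env}
\sup_{h\in\mathcal H_n}(1+|h|)^{2s}\,\mathcal R_n(h)=O_p(1).
\end{equation}
The H\"older bound also gives stochastic equicontinuity on bounded sets. Theorem \ref{tnet} therefore yields, for every $R$,
\begin{equation}\label{unif}
\sup_{|h|\le R}\big|\mathcal R_n(h)-\exp(h'\Delta_n-\tfrac12h'Jh)\big|=o_p(1).
\end{equation}

The maximizer $\hat h=\sqrt{v_n}(\hat\theta_n-\theta_0)$ has $\mathcal R_n(\hat h)\ge1$, so $\hat h=O_p(1)$ by \eqref{env}. Then \eqref{unif} and the positive definiteness of $J$ give
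\[
\hat h=J^{-1}\Delta_n+o_p(1),\qquad 2\log\mathcal R_n(\hat h)=\Delta_n'J^{-1}\Delta_n+o_p(1).
\]
This proves (a).

The posterior density of $h$ is proportional to $\mathcal R_n(h)$ times the ratio of the prior density at $\theta_h$ to that at $\theta_0$. The envelope in \eqref{env} is integrable. By \eqref{unif}, this product differs from $\exp(h'\Delta_n-\frac12h'Jh)$ by $o_p(1)$ in $L^1(dh)$. The integral of the latter function is bounded away from zero, so normalizing proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{psmall}]
Let $W=W_b$. For an integer $r\ge b$, let $F_r$ be the event that $W^r\setminus W$ contains no node. This event is determined by a finite record, and its probability is positive and free of $\theta$. Given $F_r$, the record of $W$ has law $P^G_\theta$ with $G=\R^d\setminus(W^r\setminus W)$. Since $G\cap W^r=W$, \eqref{c1} shows that this law and its gradient converge to $P^0_\theta$ and $\nabla P^0_\theta$ as $r\to\infty$.

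If $P_{L,\theta}=P_{L,\theta_0}$ for all $L$, it follows that $P^0_\theta=P^0_{\theta_0}$, so $\theta=\theta_0$. Now suppose $a'J(\theta_0)a=0$. Applying \eqref{var} to small multiples of $g$ shows that $\dot m_g(\theta_0)a=0$ for every local statistic $g$. Take $g=\ind_{F_r}\ind\{Y_W\in E\}$, divide by the probability of $F_r$, and let $r\to\infty$. This gives $a'\nabla P^0_{\theta_0}(E)=0$ for every $E$, so $a=0$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. \emph{Ann. Math. Statist.} 35.
\item Bickel, P., D. Choi, X. Chang and H. Zhang (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. \emph{Ann. Statist.} 41.
\item Bickel, P. and Y. Ritov (1996). Inference in hidden Markov models I: Local asymptotic normality in the stationary case. \emph{Bernoulli} 2.
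\item Bickel, P., Y. Ritov and T. Ryd\'en (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. \emph{Ann. Statist.} 26.
\item Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. \emph{Ann. Probab.} 10.
\item Carlen, E. (1991). Superadditivity of Fisher's information and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 101.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34.
\item Comets, F. and B. Gidas (1992). Parameter estimation for Gibbs distributions from partially observed data. \emph{Ann. Appl. Probab.} 2.
\item Dano, K., B. S. Graham and Y. Sbai Sassi (2026). Homophily and transitivity in dynamic network formation. arXiv:2609.14049.
\item Gallant, A. R. and G. Tauchen (1996). Which moments to match? \emph{Econometric Theory} 12.
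\item Gao, W. Y. and M. Li (2026). Single-network finite-sample inference in strategic network formation models. arXiv:2607.27505.
\item Goldsmith-Pinkham, P. and G. Imbens (2013). Social networks and the identification of peer effects. \emph{J. Bus. Econom. Statist.} 31.
\item Graham, B. S. and A. Pelican (2023). Scenario sampling for large supermodular games. arXiv:2307.11857.
\item Ibragimov, I. A. and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Kagan, A. and Z. Landsman (1997). Statistical meaning of Carlen's superadditivity of the Fisher information. \emph{Statist. Probab. Lett.} 32.
\item Last, G. and M. Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1.
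\item Le Cam, L. and G. L. Yang (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16.
\item Leung, M. P. (2019). A weak law for moments of pairwise stable networks. \emph{J. Econometrics} 210.
\item Leung, M. P. and H. R. Moon (2019). Normal approximation in large network models. arXiv:1904.11060, revised version.
\item Menzel, K. (2021). Central limit theory for models of strategic network formation. Working paper.
\item Penrose, M. (2003). \emph{Random Geometric Graphs}. Oxford University Press.
\item Ryd\'en, T. (1994). Consistent and asymptotically normal parameter estimates for hidden Markov models. \emph{Ann. Statist.} 22.
\item Sheng, S. (2020). A structural econometric analysis of network formation games through subnetworks. \emph{Econometrica} 88.
\item Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34.
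\end{list}

\end{document}
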